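# Minimax Exponents for Learning τ-Mixing Data with Unknown Rough Symmetric Noise via Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression with random features (KRR-RF) has squared error $n^{-2r/(2r+\alpha)}$ on exponentially τ-mixing data, up to logarithms. This is optimal for the least favorable noise, but the standard examples of such data have Bernoulli or uniform noise. We determine what can be learned when the noise is rough and its law is unknown. The noise is assumed bounded, symmetric, independent of the current covariate, and of a given dimension $\theta\in[0,3)\setminus\{1\}$, a scale that covers atoms, Cantor laws and non-smooth densities. Under a source condition and a uniform capacity condition, $O(\log^2 n)$ KRR-RF fits to transformed responses attain every exponent below an explicit number $2e_*>2r/(2r+\alpha)$, which has three regimes. For periodic Sobolev kernels no estimator has a larger exponent, and not knowing the noise law costs a power of $n$ relative to our known-law rate exactly when $\alpha/r<\min\{\theta,1\}$. We also treat τ-mixing coefficients of order $k^{-\gamma}$, for periodic Sobolev targets of order $s>d/2$, i.i.d. noise, and exogenous covariates with density bounded above and below. The minimax exponent is then $\min\{2e_*,2\gamma s/(d+1)\}$.

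## 1. Introduction

Kernel methods are a standard tool for nonparametric regression, and random features (Rahimi & Recht, 2007) make them usable on large samples. Their accuracy is usually compared with the benchmark $n^{-2r/(2r+\alpha)}$, where $r$ measures the smoothness of the target and $\alpha$ the capacity of the kernel (Caponnetto & De Vito, 2007; Rudi & Rosasco, 2017).

Wang et al. (2024) showed that KRR-RF meets this benchmark on exponentially τ-mixing data. They obtained a slower rate under polynomial mixing and asked whether a slowdown is unavoidable. Their reason for using τ-mixing is that it covers processes that are not strongly mixing, such as an autoregression with Bernoulli noise.

Every model they simulate has Bernoulli or uniform noise. These laws have infinite Fisher information, so the benchmark is not a lower bound for them. A single ridge fit cannot profit from this. With i.i.d. data, the expected error of an estimator linear in the responses depends on centered independent noise only through its variance. An estimator that does profit must learn the fine structure of the noise from its own imperfect residuals. This leads to our question: *how fast can one learn from τ-mixing data whose noise is rough and unknown, and when does dependence become the limiting factor?*

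### 1.1. Contributions

We measure the roughness of a bounded symmetric noise law by a dimension $\theta\in[0,3)\setminus\{1\}$ (Definition 3.2). Bernoulli noise has $\theta=0$ and uniform noise has $\theta=2$. Put $a=\alpha/r$, $\vartheta=\max\{\theta-1,0\}$ and

$$
e_*(\theta,a)=\begin{cases}
\dfrac1{a+\vartheta}, & a\ge\min\{\theta,1\},\\[2mm]
\dfrac2{a+\theta+\vartheta}, & a<\min\{\theta,1\},\ \theta\le 3/2,\\[2mm]
\dfrac3{\theta(a+2)}, & a<1,\ \theta>3/2.
\end{cases}\tag{1}
$$

The benchmark corresponds to $1/(a+2)$, which is strictly smaller in every case. We prove four results.

- **Upper bound.** Suppose the mixing is exponential, the noise is independent of the current covariate, and the source and uniform capacity conditions hold. Then iterated KRR-RF attains squared error $n^{-2e}$ for every $e<e_*$ (Theorem 4.1). Its tuning uses $\theta$ but not the noise law.
- **Lower bound.** For periodic Sobolev kernels, no estimator improves on $e_*$ (Theorem 4.3).
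- **Price of an unknown law.** If the law is known, the first line of (1) is attainable for all $a$. The other two lines therefore describe a polynomial loss caused by not knowing it (Corollary 4.4).
- **Polynomial mixing.** For periodic Sobolev targets of order $s>d/2$, i.i.d. noise and exogenous covariates with a regular density, $e_*$ is replaced by $\min\{e_*,\gamma s/(d+1)\}$, and this is sharp (Theorems 4.2 and 4.3).

### 1.2. Related Works

**Random Features.** Rudi & Rosasco (2017) proved that KRR-RF attains the benchmark on i.i.d. data, and we use their approximation bound. Wang (2026) covers misspecified targets and heavy tails, with optimality again certified by Gaussian noise.

**Learning with Dependent Data.** Kernel estimators under τ-mixing (Dedecker & Prieur, 2005) were analyzed by Blanchard & Zadorozhnyi (2019), Sun et al. (2022) and Wang et al. (2024). Ziemann & Tu (2022), Deb & Mukherjee (2024) and Kachaiev et al. (2026) give other conditions under which classical rates survive dependence.

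**Unknown and Irregular Noise.** Estimating a score from residuals and taking a Newton step goes back to Stone (1975) and Bickel (1982). Gupta et al. (2023) give a finite-sample version for symmetric location with a smoothed score, and our transform descends from these. Fast rates for irregular errors appear in Jirak et al. (2014), Baraud et al. (2017) and Kao et al. (2024). Compton & Schramm (2026) study finite-sample linear regression with unknown noise.

The closest lower bound is that of Compton & Valiant (2025). They use random step densities to show that the known-law rate for location cannot be attained over all symmetric unimodal laws. We are not aware of an earlier result containing the last two lines of (1).

## 2. Preliminaries

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be stationary, with $X_i$ in a compact set $\mathcal X\subset\mathbb R^d$ and

$$Y_i=f_\rho(X_i)+\varepsilon_i .$$

We write $\rho$ for the law of $X_i$ and $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. A bound $U\ge\max\{1,\|f_\rho\|_\infty\}$ is given.

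### 2.1. Kernel Ridge Regression

Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H_K$ and integral operator $L_K$ on $L^2(\rho)$.

**Assumption 2.1 (Uniform capacity condition).** For some $\alpha\in(0,1]$ and $c_0>0$, all $g\in\mathcal H_K$ and all $\lambda\in(0,1]$,

$$\|g\|_\infty^2\le c_0\lambda^{-\alpha}\big(\|g\|_\rho^2+\lambda\|g\|_K^2\big).$$

This is an embedding condition of the kind used by Fischer & Steinwart (2020). It implies the usual bound $\mathrm{Tr}\,(L_K+\lambda)^{-1}L_K\le c_0\lambda^{-\alpha}$. It holds with $\alpha=1$ for every bounded kernel and every $\rho$.

**Assumption 2.2 (Source condition).** $f_\rho=L_K^rg$ for some $r\in[1/2,1]$ and $\|g\|_\rho\le R_0$.

### 2.2. Random Feature Mapping

**Assumption 2.3.** $K(x,x')=E_\omega[\psi(x,\omega)\psi(x',\omega)]$, where $\psi$ is continuous and $|\psi|\le\kappa$. The Lipschitz constant of $\psi(\cdot,\omega)$ has a finite moment of some positive order.

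Draw $\omega_1,\dots,\omega_M$ independently of each other and of the data, and put $\phi(x)=M^{-1/2}(\psi(x,\omega_j))_{j\le M}$. On a block $B$ of $m$ observations, KRR-RF maps responses $y$ to the function

$$
S_By=\phi^\top(C_B+\lambda)^{-1}\frac1m\sum_{i\in B}\phi(X_i)y_i,\qquad C_B=\frac1m\sum_{i\in B}\phi(X_i)\phi(X_i)^\top. \tag{2}
$$

**Example 2.4 (Periodic Sobolev kernels).** Let $\rho$ be uniform on $[0,1]^d$, let $\alpha<1$, and take

$$K(x,x')\propto\sum_{k\in\mathbb Z^d}(1+|k|)^{-d/\alpha}\cos\big(2\pi k^\top(x-x')\big).$$

Assumptions 2.1 and 2.3 hold with random Fourier features. The source class is a multiple of

$$W^s=\Big\{f:\sum_k(1+|k|)^{2s}|f_k|^2\le1\Big\},\qquad s=dr/\alpha,$$

where $f_k$ are the Fourier coefficients. Thus $a=d/s$.

## 3. Dependent Data with Rough Noise

**Definition 3.1.** With $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, put

$$\tau(k)=\sup\big\{\|E[h(Z_{i+k})\mid\mathcal F_i]-Eh(Z_{i+k})\|_\infty:\ i\ge1,\ h\text{ is 1-Lipschitz}\big\}.$$

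The process is exponentially τ-mixing if $\tau(k)\le C\exp(-ck^{\gamma_0})$ for some $C,c,\gamma_0>0$. The same coefficient for the covariate process alone is denoted $\tau_X(k)$.

**Definition 3.2.** For $\theta\in[0,3)\setminus\{1\}$ and a constant $C_0$, the class $\mathcal V_\theta$ consists of the symmetric laws $\nu$ on $[-1,1]$ such that, for all $b\in(0,1]$,

$$
\sup_u\nu([u,u+b])\le C_0b^{\min\{\theta,1\}},\qquad
C_0^{-1}b^\theta\le b^3\int_{-1/b}^{1/b}\xi^2\chi(\xi)^2\,d\xi\le C_0b^\theta, \tag{3}
$$

where $\chi$ is the characteristic function of $\nu$.

The second condition is a quantitative form of Sobolev dimension $\theta$ (Peres & Schlag, 2000). For $\theta>1$, the first says that the density is bounded. At $\theta=1$ the two conditions are incompatible, because a bounded density has $\chi\in L^2$. We take $C_0$ large enough, depending on $\theta$, for the class to contain the laws built in Lemma B.5.

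## 4. Theoretical Analysis

The estimator repeatedly replaces the responses by pseudo-responses that have nearly the same mean and a smaller variance. Fix a target exponent $e\in(0,e_*)$ and set

$$
\delta=n^{-e},\quad N=\delta^{-a},\quad \eta=\frac{a(e_*-e)}5,\quad T=\lceil e/\eta\rceil,\quad H=2\lceil\log^2n\rceil+1,
$$

$$
\delta_t=Un^{-t\eta},\qquad b_t=\max\{n^\eta\delta_t,b_*\},\qquad b_*=\begin{cases}n^{-1/\theta},&\theta>3/2,\\0,&\theta\le3/2.\end{cases}
$$

Cut the sample into $3TH$ consecutive blocks of equal length $m$. Each block $B$ has probability weights $(w_i)_{i\in B}$ and a linear learner $S_B$. Unless stated otherwise, $w_i=1/m$ and $S_B$ is (2).

Start from $g_0=0$. In round $t=0,\dots,T-1$, put $b=b_t$ and carry out the following steps $H$ times, each time with three unused blocks $B_1,B_2,B_3$.

1. Compute the residuals $R_i=Y_i-g_t(X_i)$ and, for $q=1,2$, the functions $\hat\chi_q(\xi)=\sum_{i\in B_q}w_i\cos(\xi R_i)$.
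2. Form the symmetric matrix
$$\hat G_{jl}=\int_{-1/b}^{1/b}\xi^2(b\xi)^{2j+2l}\hat\chi_1(\xi)\hat\chi_2(\xi)\,d\xi,\qquad 0\le j,l\le T.$$
Raise its eigenvalues below $1/n$ to $1/n$, and let $(P_j)$ be the first column of the inverse. With $P(u)=\sum_jP_ju^{2j}$, define
$$\Psi(y)=\int_{-1/b}^{1/b}\xi P(b\xi)\hat\chi_1(\xi)\sin(\xi y)\,d\xi .$$
3. Apply $S_{B_3}$ to the pseudo-responses $g_t(X_i)+\Psi(R_i)$.

Let $g_{t+1}$ be the pointwise median of the $H$ fits, clipped to $[-U,U]$. The output is $\hat f=g_T$. The number $T$ does not depend on $n$ and the integrals are elementary, so the procedure takes polynomial time.

### 4.1. Main Results

Constants and $o(1)$ terms below may depend on $e$, on $\|L_K\|$ and on the constants in the assumptions. They do not otherwise depend on $f_\rho$ or $\nu$.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.3 hold and that $(Z_i)$ is exponentially τ-mixing. Suppose that $\varepsilon_i$ is independent of $X_i$ and has an unknown law in $\mathcal V_\theta$. Let $a=\alpha/r$ and $0<e<e_*(\theta,a)$. Keep every $\lceil(\log n)^{2/\gamma_0}\rceil$-th observation, and run the estimator with*

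$$\lambda=n^{-e/r},\qquad M=\lceil\lambda^{-1-\alpha(2r-1)}\log^2n\rceil .$$

*Then, with probability $1-o(1)$,*

$$\|\hat f-f_\rho\|_\rho^2\le n^{-2e}(\log n)^C .$$

The covariates may depend on past noise, so autoregressions are allowed. The noise may also be serially dependent. Taking $\alpha=1$ removes every condition on $\rho$, and for $\theta<1$ the squared-error exponent is then arbitrarily close to $2r$.

For polynomial mixing we use Fourier features with fixed frequencies. Let $D_0=\lceil N^{1/d}\rceil$, and partition $[0,1]^d$ into cubes of side $h=1/(L_0D_0)$, where $L_0$ is a large integer depending on $d$. Within a block, the observations in each cube share the weight $h^d$ equally. The learner $S_B$ is weighted least squares over trigonometric polynomials of degree at most $D_0$ in each variable. If some block misses a cube, the estimator returns zero.

**Theorem 4.2.** *Let $f_\rho\in W^s$ with $s>d/2$, and put $a=d/s$. Suppose that $\rho$ has a density on $[0,1]^d$ bounded above and away from zero, and that $\tau_X(k)\le C_1k^{-\gamma}$ with $\gamma>0$. Suppose that the noise is i.i.d. with an unknown law in $\mathcal V_\theta$ and is independent of the whole covariate process. If*

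$$0<e<\min\Big\{e_*(\theta,a),\ \frac{\gamma s}{d+1}\Big\},$$

*then $\|\hat f-f_\rho\|_\rho^2\le n^{-2e}(\log n)^C$ with probability $1-o(1)$.*

### 4.2. Lower Bounds and the Price of an Unknown Law

**Theorem 4.3.** *Let $s>d/2$, let $\rho$ be uniform on $[0,1]^d$, and let the noise be i.i.d. and independent of the covariates. The following hold for large $n$, with infima over all estimators.*

*(i) For i.i.d. covariates,*

$$\inf_{\tilde f}\sup_{f_\rho\in W^s,\ \nu\in\mathcal V_\theta}\Pr\Big(\|\tilde f-f_\rho\|_\rho^2\ge n^{-2e_*(\theta,d/s)}(\log n)^{-C}\Big)\ge\frac18 .$$

*(ii) For any $\gamma,C_1>0$ there is a stationary covariate process, depending on $n$, with $\tau_X(k)\le C_1k^{-\gamma}$ and such that, for every known $\nu$,*

$$\inf_{\tilde f}\sup_{f_\rho\in W^s}\Pr\Big(\|\tilde f-f_\rho\|_\rho^2\ge c\,n^{-2\gamma s/(d+1)}\Big)\ge\frac18 .$$

By Example 2.4, the exponent in Theorem 4.1 is sharp for every $r\in[1/2,1]$ and $\alpha<1$. In the model of Theorem 4.2, dependence lowers the minimax exponent if and only if $\gamma<(d+1)e_*/s$.

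**Corollary 4.4.** *If $\nu\in\mathcal V_\theta$ is known, a modified estimator satisfies Theorem 4.1 with $1/(a+\vartheta)$ in place of $e_*$. For the kernels of Example 2.4, all exponents below this value are attainable without knowing $\nu$ if and only if $a\ge\min\{\theta,1\}$.*

The three regimes come from one quantity. Up to logarithms, the transform at resolution $b\le1$ has variance at most

$$b^{2-\vartheta}\Big(1+\frac1{nb^\theta}\Big).$$

The first term remains when the law is known, and the second is the cost of learning it. For a Cantor law, $nb^\theta$ is the expected number of other noise values within distance $b$ of a given one. In the second line of (1) this number is far below one, so the information comes from rare near-coincidences.

When $\theta>3/2$, the variance is smallest near $b=n^{-1/\theta}$, which gives the third line. The transition corresponds to a noise density of smoothness $1/4$, the elbow known from quadratic functional estimation (Bickel & Ritov, 1988).

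## 5. Examples

Take $d=1$ and $s=2$, for which the benchmark squared-error exponent is $4/5$. The table gives squared-error exponents that hold uniformly over each class.

| A member of $\mathcal V_\theta$ | $\theta$ | Attained with known law | Minimax with unknown law | Smallest harmless $\gamma$ in Theorem 4.2 |
|---|---|---|---|---|
| Symmetric Bernoulli | $0$ | $4$ | $4$ | $2$ |
| Centered middle-thirds Cantor | $\log2/\log3$ | $4$ | $\approx3.54$ | $\approx1.77$ |
| Centered uniform | $2$ | $4/3$ | $6/5$ | $3/5$ |

## 6. Discussions and Conclusion

### 6.1. Comparison to Wang et al. (2024)

(i) Their theorems allow any bounded noise with conditional mean zero, and they use the averaged capacity condition. Our stronger assumptions give a polynomially faster rate, with their estimator as the only regression routine in Theorem 4.1.

(ii) Their exponent under polynomial mixing is below the benchmark for every finite $\gamma$. In the model of Theorem 4.2, a slowdown is unavoidable exactly below an explicit threshold, which is at most $1+1/d$.

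(iii) Our proof does not use sup-norm stability of ridge regression. It splits the error into a bounded part, which shrinks in every round, and a part that stays negligible in $L^2$. The polynomial $P$ makes the mean of $\Psi$ linear to high order, which keeps the first part from leaking into the second.

### 6.2. Conclusion and future work

We have identified the minimax exponent for unknown symmetric noise of a given dimension, and its dependence on polynomial mixing in the Sobolev model. Several restrictions remain. The upper bounds lose an arbitrarily small power of $n$, and the tuning uses $\theta$ and the smoothness. In Theorem 4.1, $M$ depends on $\lambda$ as in earlier work, but $\lambda$ is smaller and $M$ can exceed $n$. Theorem 4.2 uses fewer than $n$ features but requires exogenous covariates.

# Appendix

Section A reduces the upper bounds to three properties of the linear learner. Section B proves the technical lemmas, Section C proves the main results, and Section D states the results quoted from elsewhere.

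## A. Notation and Reduction

Write $\wedge$ and $\vee$ for minimum and maximum. For $b>0$, put $\underline b=b\wedge1$ and

$$\sigma(b)^2=\frac{b^2}{\underline b^{\,\vartheta}}\Big(1+\frac1{n\underline b^{\,\theta}}\Big).$$

**Lemma A.1.** *(i) If $x\ge n^{-e_*}$, then $\sigma(x\vee b_*)^2\le2x^2n^{1-ae_*}$.*

*(ii) If $x=n^{-e_*}/L$ with $L\ge1$, then $nx^{a+2}\le L^{-a}\sigma(b)^2$ for all $b\in[x,1]$.*

*Proof.* Comparing the lines of (1) shows that $e_*$ is the minimum of the first and second when $\theta\le3/2$, and of the first and third when $\theta>3/2$.

(i) The ratio $\sigma(x\vee b_*)/x$ is nonincreasing, so take $x=n^{-e_*}$. If $x\ge b_*$, then

$$\sigma(x)^2x^{-2}n^{ae_*-1}=n^{e_*(a+\vartheta)-1}\big(1+n^{e_*\theta-1}\big)\le2 .$$

The inequality uses the first two lines of (1) when $\theta\le3/2$. When $\theta>3/2$, it uses the first line and $x\ge b_*$. If $x<b_*$, then $\sigma(b_*)^2=2n^{1-3/\theta}$, and the claim follows from $e_*(a+2)\le3/\theta$.

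(ii) For $b\in[x,1]$ we have $\sigma(b)^2\ge x^{2-\vartheta}$. If $\theta\le3/2$, then also $\sigma(b)^2\ge x^{2-\vartheta-\theta}/n$. If $\theta>3/2$, then

$$\sigma(b)^2=b^{3-\theta}+b^{3-2\theta}/n\ge n^{1-3/\theta}.$$

Use the bound that corresponds to the line of (1) defining $e_*$. ∎

Put $\|y\|_B^2=\sum_{i\in B}w_iy_i^2$. For a function $g$, let $\|g\|_*$ be the maximum of $\|g\|_\rho$ and all its block norms.

**Proposition A.2.** *Fix the covariates, weights and linear learners, and let the noise be i.i.d. with law in $\mathcal V_\theta$. Let $\Lambda$ be a fixed positive power of $\log n$. Suppose that $w_i\le\Lambda/n$ and that, for all blocks $B$ and vectors $y$,*

$$
\|S_By\|_*\le\Lambda\|y\|_B,\qquad \|S_By\|_\infty\le\Lambda\sqrt N\|y\|_B,\qquad \|S_Bf_\rho-f_\rho\|_*\le\Lambda\delta. \tag{4}
$$

*Then $\|\hat f-f_\rho\|_\rho\le\delta(\log n)^C$ with probability $1-o(1)$.*

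## B. Technical Lemmas

For even functions on $[-1/b,1/b]$, define

$$\langle F_1,F_2\rangle_b=\int_{-1/b}^{1/b}\xi^2F_1F_2\,d\xi,\qquad J=\|\chi\|_b^2,\qquad A=\underline b^{\,\theta\wedge1}/b .$$

Since $\chi\ge\cos1$ on $[-1,1]$, condition (3) gives, for every $b>0$,

$$
J\asymp b^{-3}\underline b^{\,\theta},\qquad \sigma(b)^2\asymp\frac A{J^2}\Big(J+\frac1{nb^3}\Big). \tag{5}
$$

**Lemma B.1.** *For even $F$, let $\check F(y)=\int_{-1/b}^{1/b}\xi F(\xi)\sin(\xi y)\,d\xi$. For $\varepsilon\sim\nu\in\mathcal V_\theta$ and every $u\in\mathbb R$,*

$$E\check F(u+\varepsilon)^2\le CA\|F\|_b^2,\qquad E\check F'(u+\varepsilon)^2\le CAb^{-2}\|F\|_b^2 .$$

*Proof.* An interval $I$ of length $b$ has probability at most $CAb$, and

$$\sup_Ig^2\le\int_I\big(2g^2/b+2bg'^2\big).$$

If $g$ has frequencies in $[-1/b,1/b]$, then $\|g'\|_{L^2}\le\|g\|_{L^2}/b$. Summing over a partition of the line gives $Eg(u+\varepsilon)^2\le CA\|g\|_{L^2}^2$. Apply this to $\check F$ and $\check F'$, using $\|\check F\|_{L^2}^2=2\pi\|F\|_b^2$. ∎

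**Lemma B.2.** *The matrix $G_{jl}=\langle(b\xi)^{2j}\chi,(b\xi)^{2l}\chi\rangle_b$, $0\le j,l\le T$, has smallest eigenvalue at least $cJ$, uniformly in $b>0$.*

*Proof.* By (5), replacing $b$ by $Lb$, with $L\ge1$, multiplies $J$ by a factor between $cL^{-3}$ and $CL^{\theta-3}$. Choose $L$ so that the upper factor is at most $1/2$. Then each set

$$\{L^{-2j-1}<b|\xi|\le L^{-2j}\},\qquad 0\le j\le T,$$

has mass at least $cJ$ under $\xi^2\chi^2\,d\xi$.

These $T+1$ sets are separated. By Lagrange interpolation in $(b\xi)^2$, an even polynomial of degree at most $2T$ with unit coefficient vector has modulus at least $c$ throughout one of them. The quadratic form of $G$ at that vector is therefore at least $cJ$. ∎

**Lemma B.3.** *In the setting of Proposition A.2, fix a round $t<T$ and condition on the earlier rounds. Write $D=f_\rho-g_t=D'+D''$, where $D'$ is $D$ clipped to $[-\delta_t,\delta_t]$. Suppose that $v:=\|D''\|_*\le\delta(\log n)^C$, and put $\sigma=\sigma(b_t)$.*

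*For large $n$, with probability at least $0.9$ over the noise in $B_1\cup B_2$, the pseudo-responses on $B_3$ equal*

$$f_\rho(X_i)+\zeta_i+y_i'+y_i''.$$

*Given that noise, the $\zeta_i$ are independent and centered, the vectors $y',y''$ are fixed, and*

$$E\zeta_i^2\le C\Lambda\sigma^2,\qquad |y_i'|\le C\Lambda\sigma/\sqrt n,\qquad \|y''\|_{B_3}\le C(v+\delta).$$

*Proof.* Put $b=b_t$, $D_i=D(X_i)$ and $z=\sigma/(b\sqrt n)$. Lemma A.1(i) gives $z\le2n^{-ae_*/2}$, so $\Lambda z\to0$. Also $\delta\le\delta_t\le n^{-\eta}b$, so $(\delta_t+v)/b\to0$.

**Step 1: the matrix.** Since $R_i=\varepsilon_i+D_i$ and the noise is symmetric,

$$\hat\chi_q=\chi\beta_q+W_q,\qquad \beta_q(\xi)=\sum_{i\in B_q}w_i\cos(\xi D_i),$$

where $W_1,W_2$ are independent and centered. We have $\sum_iw_i^2\le\Lambda/n$. Together with Lemma B.1, this gives, for every fixed even $F$,

$$
E\|W_q\|_b^2\le\frac\Lambda{nb^3},\qquad E\langle F,W_q\rangle_b^2\le\frac{C\Lambda A}{nb^2}\|F\|_b^2. \tag{6}
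$$

By (5), (6) and Markov's inequality, the following hold with probability at least $0.95$, for all $j\le2T$:

$$
A\|\hat\chi_1\|_b^2\le C\Lambda J^2\sigma^2,\qquad
|\langle(b\xi)^{2j}\hat\chi_1,W_2\rangle_b|+|\langle(b\xi)^{2j}\chi\beta_2,W_1\rangle_b|\le C\Lambda Jz. \tag{7}
$$

For the term containing $W_2$, we first conditioned on the noise in $B_1$.

On $[-1/b,1/b]$ we have $|\beta_q-1|\le(\delta_t+v)/b$. Moreover,

$$\hat\chi_1\hat\chi_2-\chi^2=\hat\chi_1W_2+\chi\beta_2W_1+\chi^2(\beta_1\beta_2-1).$$

Hence $\|\hat G-G\|=o(J)$ on the event (7). Since $\eta<1/5$, we have $J\ge cn^{-3\eta}\gg1/n$. By Lemma B.2, no eigenvalue is raised and $|P_j|\le C/J$.

Put $\zeta_i=\Psi(R_i)-E\Psi(R_i)$, with expectation over $\varepsilon_i$. Lemma B.1 and (7) give $E\zeta_i^2\le C\Lambda\sigma^2$.

**Step 2: the mean.** Define $\mathcal L(F)=\langle P(b\xi)\hat\chi_1,\chi F\rangle_b$. By symmetry of the noise,

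$$E\Psi(R_i)=\mathcal L\big(\sin(\xi D_i)/\xi\big).$$

The equations defining $P$, together with (7), give

$$
\mathcal L\big(\beta_2(\xi)(b\xi)^{2l}\big)=\mathbf 1\{l=0\}+O(\Lambda z),\qquad 0\le l\le T. \tag{8}
$$

Let $\tilde\beta(\xi)=\sum_{j\in B_2}w_j\cos(\xi D_j')$, and write $\operatorname{sinc}u=\sin u/u$. The even function

$$u\longmapsto\frac{\operatorname{sinc}(uD_i'/b)}{\tilde\beta(u/b)}$$

equals $1$ at zero. It is analytic and bounded by an absolute constant on the complex disc $|u|\le n^\eta$, because $|\tilde\beta(u/b)-1|\le\cosh1-1<0.6$ there.

Let $Q_i$ be its Taylor polynomial of degree $2T$. By Cauchy's estimates, $Q_i$ has bounded coefficients, and the remainder on $[-1,1]$ is at most $Cn^{-\eta T}\le C\delta$. Also $|\beta_2-\tilde\beta|\le v/b$ on $[-1/b,1/b]$. Therefore

$$
\frac{\sin(\xi D_i)}\xi=D_i'\,\beta_2(\xi)Q_i(b\xi)+F_i(\xi),\qquad \|F_i\|_\infty\le|D_i''|+C(v+\delta),
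$$

where $F_i$ is even and does not depend on the noise of this round. By (8),

$$E\Psi(R_i)=D_i'+y_i'+\mathcal L(F_i),\qquad |y_i'|\le C\Lambda z\delta_t\le C\Lambda\sigma/\sqrt n .$$

**Step 3: the remainder.** On the event (7), we have $|\mathcal L(F_i)|\le C\Gamma_i$, where

$$\Gamma_i=J^{-1}\sum_{j\le T}|\langle(b\xi)^{2j}\hat\chi_1,\chi F_i\rangle_b| .$$

Splitting $\hat\chi_1=\chi\beta_1+W_1$ and using (6) gives $E\Gamma_i^2\le C(1+\Lambda z^2)\|F_i\|_\infty^2$. By Markov's inequality, $\|\Gamma\|_{B_3}\le C(v+\delta)$ with probability at least $0.95$. Take $y_i''=\mathcal L(F_i)-D_i''$. ∎

**Lemma B.4.** *In the setting of Theorem 4.2, with probability $1-o(1)$, every block has at least $cmh^d/\log n$ covariates in every cube of the partition.*

*Proof.* In this proof, $\mathcal F_i$ denotes the past of the covariates. Put $\gamma'=\min\{1,\gamma d/(d+1)\}$ and fix a cube $Q$.

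Apply the definition of $\tau_X$ to a tent function supported in $Q$. Apply it also to a function that equals one on $Q$ and vanishes beyond distance $k^{-\gamma/(d+1)}$ from $Q$. This gives

$$ch^d-Ck^{-\gamma}/h\ \le\ \Pr(X_{i+k}\in Q\mid\mathcal F_i)\ \le\ C\big(h^d+k^{-\gamma'}\big).$$

Let $\ell=\lceil C'h^{-d/\gamma'}\rceil$ with $C'$ large, and let $V$ count the visits to $Q$ during $(i+\ell,i+2\ell]$. The lower bound gives $E[V\mid\mathcal F_i]\ge c\ell h^d$. The upper bound gives

$$E[V^2\mid\mathcal F_i]\le E[V\mid\mathcal F_i]\Big(1+C\sum_{k\le\ell}\big(h^d+k^{-\gamma'}\big)\Big)\le C\ell h^d\log n\;E[V\mid\mathcal F_i].$$

By the Paley–Zygmund inequality, $V\ge c\ell h^d$ with conditional probability at least $c/\log n$.

Since $h^{-d}\asymp n^{ae}$ and $ae<\gamma'$, we have $m/\ell\ge n^c$. Divide a block into windows of length $2\ell$. By Azuma's inequality, at least a fraction $c/\log n$ of them have $V\ge c\ell h^d$, except with probability $\exp(-cn^c/\log^2n)$. A union bound over cubes and blocks finishes the proof. ∎

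For a prior on $\mathcal V_\theta$, let $\mathbb Q$ be the law of $(\varepsilon_1,\dots,\varepsilon_n)$ obtained by drawing $\nu$ from the prior and then sampling independently from $\nu$. Let $\mathbb Q_\Delta$ be its translate by $\Delta\in\mathbb R^n$.

**Lemma B.5.** *There is a prior on $\mathcal V_\theta$ with the following property. If $x>0$ is small and $\Delta$ has $q$ nonzero entries, each of modulus at most $x$, then*

$$\mathrm{TV}(\mathbb Q,\mathbb Q_\Delta)\le C\log(1/x)\,\frac{x\sqrt q}{\min_{x\le b\le1}\sigma(b)} .$$

*Proof.* Let $I$ be the support of $\Delta$. For $b\le1$,

$$
b^2/\sigma(b)^2\asymp b^\vartheta\min\{1,nb^\theta\}. \tag{9}
$$

For $\theta=0$, take the symmetric Bernoulli law. The claim then follows from $\mathrm{TV}\le\sqrt q$.

**Case $0<\theta<1$.** Put $\varrho=2^{-1/\theta}<1/2$, and choose $c_1>0$ with $(1+c_1)\varrho/(1-\varrho)<1-c_1$. Let $p_0(y)=\cos^2(\pi y/2)\mathbf 1\{|y|\le1\}$. Attach to each finite word $w$ of signs an independent variable $u_w$ with density $p_0$. Given these variables, let $\nu$ be the law of

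$$\frac{s_0}3\Big(1+\sum_{j\ge1}\varrho^js_j\big(1+c_1u_{s_1\cdots s_{j-1}}\big)\Big),$$

where the $s_j$ are independent fair signs.

*Membership.* Two sign sequences that first differ at index $j$ give points at distance $\asymp\varrho^j$. Hence $\nu([y-b,y+b])\asymp b^\theta$ for $y$ in the support, uniformly over the prior. This gives the first condition in (3). For independent $\varepsilon,\varepsilon'\sim\nu$, it also gives

$$b\int(1-b|\xi|)_+\chi^2\,d\xi=E\operatorname{sinc}^2\Big(\frac{\varepsilon-\varepsilon'}{2b}\Big)\asymp b^\theta .$$

Thus $\int_{|\xi|\le1/b}\chi^2\asymp b^{\theta-1}$. Since $\theta<1$, a fixed proportion of this integral lies in $c/b\le|\xi|\le1/b$. The second condition in (3) follows.

*Distance.* Let $\ell_i$ be the smallest $j$ such that no other observation shares the word $s_1\cdots s_{j-1}$ of observation $i$. Then $\Pr(\ell_i=j)\le4n2^{-j}$. The variable $u_w$ attached to this word affects only $\varepsilon_i$.

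Condition on all signs and on all the $u_w$ except these private variables for $i\in I$. The coordinates in $I$ are then independent. Their densities are translates of $p_0$ rescaled by $c_1\varrho^{\ell_i}/3$. Since $\sqrt{p_0}$ has a square integrable derivative, the conditional squared Hellinger distance caused by the shift is at most $C\sum_{i\in I}\min\{1,x^2\varrho^{-2\ell_i}\}$.

Each summand is at most one, and its expectation is at most

$$4n\sum_j\varrho^{j\theta}\min\{1,x^2\varrho^{-2j}\}\le Cnx^\theta .$$

Convexity of total variation and (9) give the claim.

**Case $1<\theta<3$.** We use random sign perturbations, as in Birgé & Massart (1995), at all scales simultaneously. Put $t=(\theta-1)/2\in(0,1)$, and let $W$ be a compactly supported $C^1$ orthonormal wavelet with integral zero. With independent fair signs $s_{jk}$, let $\nu$ have density

$$p(y)=p_0(y)+c_1\sum_{j\ge j_0}2^{-jt}\sum_ks_{jk}W(2^j|y|-k).$$

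Here $k$ ranges over the $\asymp2^j$ indices for which $W(2^j\cdot-k)$ is supported in $[0,1/2]$. Choose $c_1$ so that all partial sums of the perturbation are at most $1/4$ in modulus. All the resulting densities are then at least $1/4$ on $[-1/2,1/2]$.

*Membership.* The density $p$ is even and uniformly $t$-Hölder. Hence $\int_{|\xi|>1/b}\chi^2\le Cb^{2t}$, and dyadic summation gives the upper bounds in (3).

For the lower bound, let $\Pi_j$ project onto the level-$j$ wavelets supported in $[0,1/2]$. Then $\|\Pi_j(p-p_0)\|_{L^2}\asymp2^{-jt}$. Poincaré's inequality gives $\|\Pi_jg\|_{L^2}\le C2^{-j}\|g'\|_{L^2}$. Splitting $p$ at frequency $1/b$ therefore yields

$$c2^{-jt}\le C2^{-j}\big(1+\sqrt J\big)+Cb^t .$$

Taking $2^{-j}$ to be a large constant multiple of $b$ gives $J\ge cb^{2t-2}=cb^{\theta-3}$ for small $b$. For the remaining $b\le1$, use $\chi\ge\cos1$ on $[-1,1]$.

*Information about one sign.* Choose $j_1$ with $x\le2^{-j_1}<2x$, and let $p^\circ$ be $p$ truncated to levels $j\le j_1$. Consider at most $n$ observations that are independent given the signs, each with density $p$ or $p^\circ$. Let $\mathcal D$ be generated by some of them and by some signs other than $s_{jk}$. We claim that

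$$
E\big(E[s_{jk}\mid\mathcal D]\big)^2\le C\min\{1,n2^{-j\theta}\}. \tag{10}
$$

By Jensen's inequality, we may reveal all the observations and all other signs. Let $p_\pm$ be the joint densities of the observations for the two values of $s_{jk}$. Given the other signs, the left side is

$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2 .$$

Each observation contributes at most $C2^{-j(2t+1)}=C2^{-j\theta}$ to this squared Hellinger distance, which proves (10).

*Removing fine scales.* Define $\mathbb Q^\circ$ like $\mathbb Q$, but draw the coordinates in $I$ from $p^\circ$. Reveal the signs of levels $j\le j_1$, and order the coordinates so that those in $I$ come last. Under $\mathbb Q^\circ$, each of these has conditional density $p^\circ$. Under $\mathbb Q$, its conditional density is the conditional mean of $p$.

The chain rule, the bound of Kullback–Leibler divergence by chi-square divergence, orthogonality and (10) give

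$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q^\circ)\le Cq\sum_{j>j_1}2^{-2jt}\min\{1,n2^{-j\theta}\}\le\frac{Cqx^2}{\sigma(x)^2}.$$

*Shifting coarse scales.* For $i\in I$, let $\bar p_i$ be the conditional density of coordinate $i$ given the others under $\mathbb Q^\circ$. It is the conditional mean of $p^\circ$. The Fisher information for shifting this coordinate is $\mathcal I_i=E\int(\bar p_i')^2/\bar p_i$. Minkowski's inequality over the levels, (10) and (9) give

$$\sqrt{\mathcal I_i}\le C+C\sum_{j\le j_1}2^{j(1-t)}\min\{1,n2^{-j\theta}\}^{1/2}\le\frac{C\log(1/x)}{\min_{x\le b\le1}\sigma(b)} .$$

The density of $\mathbb Q^\circ$ is even in every coordinate, so the scores of distinct coordinates are orthogonal. Integrating the derivative of the square root of this density along the shift gives

$$\mathrm{TV}(\mathbb Q^\circ,\mathbb Q^\circ_\Delta)^2\le\frac14\sum_{i\in I}\Delta_i^2\mathcal I_i .$$

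Finally,

$$\mathrm{TV}(\mathbb Q,\mathbb Q_\Delta)\le2\,\mathrm{TV}(\mathbb Q,\mathbb Q^\circ)+\mathrm{TV}(\mathbb Q^\circ,\mathbb Q^\circ_\Delta),$$

and Pinsker's inequality completes the proof. ∎

## C. Proofs of the Main Results

### C.1. Proof of Proposition A.2

Put $v_t=\|(|g_t-f_\rho|-\delta_t)_+\|_*$, so that $v_0=0$. Suppose that $v_t\le\delta(\log n)^C$, and condition on the rounds before $t$. Call a repetition *regular* if the event of Lemma B.3 occurs. With $S=S_{B_3}$, the error of a regular fit is

$$S(\zeta+y')+V,\qquad V=Sy''+Sf_\rho-f_\rho .$$

By (4), $\|V\|_*\le C\Lambda(v_t+\delta)$.

Fix $x$ and write $Sy(x)=\sum_il_iy_i$. The second bound in (4) gives $\sum_il_i^2/w_i\le\Lambda^2N$, and hence $\sum_il_i^2\le\Lambda^3N/n$. By Chebyshev's inequality, with conditional probability at least $0.9$,

$$|S(\zeta+y')(x)|\le C\Lambda^2\sigma(b_t)\sqrt{N/n}\le C\Lambda^2n^{-3\eta/2}\delta_t\le\delta_{t+1}.$$

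The middle step uses Lemma A.1(i) and $N=n^{ae_*-5\eta}$.

Thus each repetition is regular and satisfies this bound at $x$ with probability at least $0.8$, independently of the others. Let $\mathcal E$ be the random set of points at which this fails for a majority of repetitions. Hoeffding's inequality gives $\Pr(x\in\mathcal E)\le\exp(-H/6)$. Therefore

$$E\|\mathbf 1_{\mathcal E}\|_*^2\le(3TH+1)\exp(-H/6),$$

and $\|\mathbf 1_{\mathcal E}\|_*\le\delta$ with probability $1-o(1)$.

By the definition of the median,

$$(|g_{t+1}-f_\rho|-\delta_{t+1})_+\le\max_{\text{regular}}|V|+2U\mathbf 1_{\mathcal E}.$$

Hence $v_{t+1}\le C\Lambda\sqrt H(v_t+\delta)$. Since $T$ is constant, induction gives

$$\|\hat f-f_\rho\|_\rho\le\delta_T+v_T\le\delta(\log n)^C .\qquad∎$$

### C.2. Proof of Theorem 4.1

Here $\lambda^r=\delta$ and $\lambda^{-\alpha}=N$. Since $ae_*\le1$, we have $N\le n^{1-5\eta}$. The blocks have length $m\ge n/(\log n)^C$. By Assumption 2.3 and a union bound, $\phi$ is $n^C$-Lipschitz with probability $1-o(1)$. We work on this event.

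**Step 1: reduction to independent data.** Let $k_n$ be the thinning lag. Apply Lemma D.3 to each retained observation, with independent auxiliary variables. This yields an i.i.d. sample $(Z_j^*)$ with the marginal law of $Z_1$ and

$$E|Z_{jk_n}-Z_j^*|\le\tau(k_n)\le C\exp(-c\log^2n).$$

By induction on $t$, the function $g_t(x)$ is jointly Lipschitz in $x$ and the data, with a constant polynomial in $n$. Indeed, medians, clipping and raising eigenvalues are 1-Lipschitz operations, the last in Frobenius norm. The matrices that are inverted have eigenvalues at least $1/n$ or $\lambda$. All other operations have polynomially bounded values and derivatives.

The outputs on the two samples therefore differ uniformly by at most $\delta$, with probability $1-o(1)$. We may thus assume that the data are i.i.d. The noise is then independent of all covariates, and it suffices to verify (4).

**Step 2: uniform capacity of the features.** Fix $x$. Let $u_x\in\mathcal H_K$ represent evaluation at $x$ for the inner product $\langle\cdot,\cdot\rangle_\rho+\lambda\langle\cdot,\cdot\rangle_K$. Then

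$$\|u_x\|_\rho^2+\lambda\|u_x\|_K^2\le c_0N,\qquad K(x,\cdot)-L_Ku_x=\lambda u_x .$$

The variable $z(\omega)=\psi(x,\omega)-\langle u_x,\psi(\cdot,\omega)\rangle_\rho$ satisfies $z^2\le CN$ and $Ez^2=\lambda^2\|u_x\|_K^2\le c_0\lambda N$. By Chernoff's bound, $M^{-1}\sum_jz(\omega_j)^2\le C\lambda N$ except with probability $\exp(-cM\lambda)$. On this event, Cauchy–Schwarz gives, for all $u\in\mathbb R^M$,

$$
|\phi(x)^\top u|^2\le CN\big(\|\phi^\top u\|_\rho^2+\lambda|u|^2\big). \tag{11}
$$

Since $M\lambda\ge\log^2n$, we may take a union bound over a grid of polynomial size. The Lipschitz bound on $\phi$ then extends (11) to all $x$.

**Step 3: stability.** Put $C_\rho=\int\phi\phi^\top d\rho$. By (11), $|(C_\rho+\lambda)^{-1/2}\phi(x)|^2\le CN$. Lemma D.2 shows that, with probability $1-o(1)$, every block satisfies

$$
\tfrac12(C_\rho+\lambda)\preceq C_B+\lambda\preceq\tfrac32(C_\rho+\lambda). \tag{12}
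$$

The coefficient vector $u$ of $S_By$ obeys $u^\top(C_B+\lambda)u\le\|y\|_B^2$. With (11) and (12), this gives the first two bounds in (4).

**Step 4: bias.** Let $\phi^\top u_0$ be the population ridge fit, and put $F=f_\rho-\phi^\top u_0$. Lemma D.1 and Markov's inequality give $\|F\|_*\le\delta(\log n)^C$ with probability $1-o(1)$. We have

$$f_\rho-S_Bf_\rho=F-S_BF+\phi^\top u,\qquad u=\lambda(C_B+\lambda)^{-1}u_0 .$$

The normal equation $\lambda u_0=\int\phi F\,d\rho$ gives $u^\top(C_B+\lambda)u=\langle\phi^\top u,F\rangle_\rho$. By (12), $\|\phi^\top u\|_*\le C\|F\|_\rho$. This proves the third bound in (4), and Proposition A.2 applies. ∎

### C.3. Proof of Theorem 4.2

On the event of Lemma B.4, we have $w_i\le(\log n)^C/n$. We use the standard Marcinkiewicz–Zygmund argument. Let $g$ be a trigonometric polynomial of degree at most $D_0$ in each variable. The Sobolev–Poincaré inequality on each cube, followed by Parseval's identity, gives

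$$\sum_Qh^d\Big(\sup_Qg-\inf_Qg\Big)^2\le C\sum_{1\le|j|\le d}h^{2|j|}\|\partial^jg\|_{L^2}^2\le CL_0^{-2}\|g\|_{L^2}^2 .$$

For large $L_0$, it follows that $\frac12\|g\|_{L^2}\le\|g\|_B\le\frac32\|g\|_{L^2}$ for every block. Also $\|g\|_\infty\le C\sqrt N\|g\|_{L^2}$. Since $S_B$ is an orthogonal projection for $\|\cdot\|_B$, the first two bounds in (4) hold.

Let $F$ be $f_\rho$ minus its Fourier sum of degree $D_0$. Then $\|F\|_\rho\le CD_0^{-s}\le C\delta$. Stationarity, Markov's inequality and the bound on the weights give $\|F\|_*\le\delta(\log n)^C$ with probability $1-o(1)$. Since $f_\rho-S_Bf_\rho=F-S_BF$, the third bound holds too. Condition on the covariates and apply Proposition A.2. ∎

### C.4. Proof of Theorem 4.3

Fix a nonzero smooth function $\varphi$ supported in $(0,1)^d$ with $|\varphi|\le1$. For a cube $Q$ of side $h$, let $\varphi_Q$ be its copy rescaled to $Q$. Interpolation between $L^2$ and an integer Sobolev norm shows that a sum of $k$ such functions on disjoint cubes has order-$s$ Sobolev norm at most $C\sqrt k\,h^{d/2-s}$.

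**(i)** Put $a=d/s$ and $x=n^{-e_*}(\log n)^{-3/a}$. Partition $[0,1]^d$ into cubes of side $h\asymp x^{1/s}$. Choose the constant so that

$$f_\iota=x\sum_Q\iota_Q\varphi_Q\in W^s\qquad\text{for all }\iota\in\{0,1\}^{h^{-d}} .$$

Following Assouad's method, draw $\iota$ uniformly. Independently, draw $\nu$ from the prior of Lemma B.5.

Changing one bit shifts only the responses in one cube, whose expected number is $nh^d\asymp nx^a$. By Lemma B.5 and Lemma A.1(ii), the two laws of the data have total variation distance at most $C(\log n)^{-1/2}$.

Given $\tilde f$, estimate each bit by comparing the distances from $\tilde f$ to $0$ and to $x\varphi_Q$ in $L^2(Q)$. Each bit is wrong with probability at least $1/2-o(1)$. Hence at least a quarter of the bits are wrong with probability at least $1/3-o(1)$. Each wrong bit contributes at least $cx^2h^d$ to the squared error, so the total is then at least $cx^2$.

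**(ii)** Take adjacent cubes $Q,Q'$ of side $h$, where $h^{d+1}=C_1n^{-\gamma}$. Cut the integers into intervals of length $n$ with a uniformly random offset, and give each interval an independent fair sign. Given these, let the covariates be independent with density $1\pm(\mathbf 1_{Q'}-\mathbf 1_Q)$, according to the sign of their interval.

This process is stationary with uniform marginal. Each conditional law differs from the uniform law by moving mass at most $h^d$ through a distance $h$. Hence $\tau_X(k)\le h^{d+1}\le C_1k^{-\gamma}$ for $k<n$. For $k\ge n$ we have $\tau_X(k)=0$.

The sample meets at most two intervals, so it avoids $Q$ with probability at least $1/4$. On this event, the targets $0$ and $ch^{s-d/2}\varphi_Q$ produce the same data. Both belong to $W^s$, and their distance is $\asymp h^s$. For one of them, the error is therefore at least $ch^s$ with probability at least $1/8$. ∎

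### C.5. Proof of Corollary 4.4

If $\nu$ is known, set $\hat\chi_1=\hat\chi_2=\chi$ and $b_*=0$, and replace $e_*$ by $1/(a+\vartheta)$. The proof of Lemma B.3 then has $W_q=0$ and $\beta_q=\tilde\beta=1$. It gives the same conclusion with $\sigma(b)^2=b^2\underline b^{\,-\vartheta}$. Lemma A.1(i) holds for these choices, and the rest of the proof of Theorem 4.1 is unchanged.

By (1), $e_*=1/(a+\vartheta)$ exactly when $a\ge\min\{\theta,1\}$, and $e_*$ is strictly smaller otherwise. The second assertion follows from Theorem 4.1 and Theorem 4.3(i). ∎

## D. Auxiliary Lemmas

**Lemma D.1** (Rudi & Rosasco, 2017, Theorems 4 and 6; restated in Wang et al., 2024, Lemma D.3). *Suppose that Assumption 2.2 holds, that $|\psi|\le\kappa$, and that $\mathrm{Tr}\,(L_K+\lambda)^{-1}L_K\le c_0\lambda^{-\alpha}$. Let $\lambda$ be a fixed negative power of $n$, and let $M\ge\lambda^{-1-\alpha(2r-1)}\log^2n$. Let $L_M$ be the integral operator of the kernel $\phi(x)^\top\phi(x')$. For large $n$, with probability at least $1-1/n$,*

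$$\|f_\rho-L_M(L_M+\lambda)^{-1}f_\rho\|_\rho\le C\lambda^r\log n .$$

**Lemma D.2** (Matrix Bernstein inequality; Tropp, 2012). *Let $v_1,\dots,v_m\in\mathbb R^M$ be i.i.d. with $|v_i|^2\le L$ and $\|Ev_1v_1^\top\|\le1$. Then*

$$\Pr\Big(\Big\|\frac1m\sum_iv_iv_i^\top-Ev_1v_1^\top\Big\|>\frac12\Big)\le2M\exp(-cm/L).$$

**Lemma D.3** (Coupling; Dedecker et al., 2006). *Let $Z$ be a bounded random vector and $\mathcal F$ a σ-field. Suppose that $\|E[h(Z)\mid\mathcal F]-Eh(Z)\|_\infty\le\tau$ for all 1-Lipschitz $h$. Let $V$ be uniform on $[0,1]$ and independent of $(\mathcal F,Z)$. Then there is a vector $Z^*$, measurable with respect to $(\mathcal F,Z,V)$, that has the law of $Z$, is independent of $\mathcal F$, and satisfies $E|Z-Z^*|\le\tau$.*
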